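# Quantum algorithms for sparse matrices: Tight bounds for unsorted lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for $s$-sparse matrices, including the SDP-solver of van Apeldoorn, Gilyén, Gribling and de Wolf, assume an oracle that replaces the position of an entry in a row by its column index, *in place*. Sorted adjacency lists provide this oracle almost for free. With unsorted lists, each call costs a Grover search. We show that the resulting factor $\sqrt s$ is unavoidable. Given unsorted lists and random access to the entries, simulating a Hamiltonian of norm 1 for time $t$ takes $\Theta(st)$ queries, and solving a linear system takes $\Theta(s\kappa\log(1/\varepsilon))$ queries. The square-root dependence on $s$ of the best in-place algorithms therefore disappears completely. The loss already occurs for a decision problem. Our main tool is an index-erasure bound that charges an algorithm only for the amplitude with which it queries a list when started in a basis state.

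## 1 Introduction

### 1.1 Sparse matrices and their oracles

A matrix $H$ is *$s$-sparse* if every row and column has at most $s$ non-zero entries. Such a matrix is commonly given by adjacency lists. Row $y$ has a list $L_{y,1},\dots,L_{y,s}$ of the columns in which it is non-zero, padded with distinct dummy indices if necessary, and likewise for columns. Ordinary quantum access to these data is given by
$$
O_L|y,k,w\rangle=|y,k,w\oplus L_{y,k}\rangle,\qquad O_M|y,x,w\rangle=|y,x,w\oplus H_{yx}\rangle .
$$
We call this the *list model*. The order within a list is arbitrary, and an algorithm must work for every order.

Most quantum algorithms assume more, namely the *in-place* oracle
$$
O_I|y,k\rangle=|y,L_{y,k}\rangle
$$
and its inverse. Van Apeldoorn, Gilyén, Gribling and de Wolf [AGGW20] make this assumption for their SDP-solver and for their implementation of smooth functions of Hamiltonians. They regard it as mild because, as noted in [BCK15], binary search recovers $k$ from $L_{y,k}$ when the lists are sorted. Their Appendix D bounds the cost of merging sorted lists when matrices are added.

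We ask what happens if nobody has sorted the lists. Is the in-place oracle a convenience, or does part of the speed-up come from it?

### 1.2 Known upper and lower bounds

The in-place model is well understood. Write $\|H\|_{\max}$ for the largest absolute value of an entry.

At constant error, $e^{-iHt}$ can be implemented with $O(s\|H\|_{\max}t+1)$ queries [LC17], and this is optimal [BCK15]. Low [Low19] showed that $(\sqrt s\,\|H\|t)^{1+o(1)}$ queries suffice. Recent work reaches the optimal $O(\sqrt s\,\|H\|t)$ for $\|H\|t\ge1$ [LW26]; see also [BRSL26]. For linear systems with condition number $\kappa$, Bravo-Prieto, Harrow and Kothari [BHK26] proved that the complexity is $\Theta(\sqrt s\,\kappa\log(1/\varepsilon))$; see also the lower bound of Patel [Pat26].

The list model was used in early work such as [BACS07]. Berry and Childs [BC12] observed that Grover search implements $O_I$ with $O(\sqrt s)$ list queries, so every bound above carries over with an extra factor $\sqrt s$.

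Implementing $O_I$ itself does require $\Omega(\sqrt s)$ queries, since it solves the *index-erasure* problem [AMRR11, LR20]. But an algorithm need not implement $O_I$, and the lower bound does not say that this cost is paid repeatedly. To our knowledge, the best lower bounds in the list model are the ones that also hold for in-place access.

### 1.3 Our results

#### 1.3.1 Lower bounds

We show that the factor $\sqrt s$ must be paid in full. In both theorems $c,\varepsilon_0>0$ are absolute constants, and $s,t,\kappa$ are at least a sufficiently large constant.

**Theorem 1.** *There is a fixed state $|\psi\rangle$ such that preparing $e^{-iHt}|\psi\rangle$ within trace distance $\varepsilon_0$ requires $cst$ queries in the list model. This holds for real symmetric $s$-sparse $H$ with $\|H\|\le1$ and $\|H\|_{\max}\le1/\sqrt s$.*

**Theorem 2.** *For $\varepsilon\le\varepsilon_0$, preparing $B^{-1}|0\rangle/\|B^{-1}|0\rangle\|$ within trace distance $\varepsilon$ requires $cs\kappa\log(1/\varepsilon)$ queries in the list model. This holds for real $s$-sparse $B$ with $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$, even if one query may return an entire column of $B$.*

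Together with the known algorithms, this determines the following complexities. The first two rows are for constant error.

| Task | In-place oracle (known) | Unsorted lists (this paper) |
|---|---|---|
| Simulation, spectral norm at most 1 | $\Theta(\sqrt s\,t)$ | $\Theta(st)$ |
| Simulation, entries at most 1 | $\Theta(st)$ | $\Theta(s^{3/2}t)$ |
| Linear systems | $\Theta(\sqrt s\,\kappa\log(1/\varepsilon))$ | $\Theta(s\kappa\log(1/\varepsilon))$ |

Both theorems follow from an $\Omega(s)$ lower bound for a Boolean function that does not depend on the order of the lists. So the gap is not caused by asking for a quantum state as output.

#### 1.3.2 A tool that may be of independent interest

Consider a random matrix with $s$ entries $\pm1/\sqrt s$ per row. To apply it, an algorithm must move amplitude from a column $x$ to a row $y$, and must forget where $x$ stands in the list of $y$. This is an instance of index erasure. Moreover, starting from $x$, the algorithm does not know which of about $s$ rows is the relevant one. It therefore queries the list of $y$ with average amplitude only $O(1/\sqrt s)$.

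We would like to multiply these two factors $\sqrt s$. They come from the same input variables, so the usual composition theorems do not apply. The algorithm also runs on a superposition of many $x$, where interference can make the amplitude on $y$ large. Lemma 7 resolves this. It shows that erasure needs total query amplitude $\Omega(\sqrt s)$ even when the amplitudes are measured *separately for each $x$*. Its proof is an adversary-type argument, using operators similar to those in Zhandry's compressed oracle [Zha19].

To obtain a decision problem, we place the random matrix inside Forrelation [Aar10, AA15]. We analyze it by Gaussian interpolation, following the approach of Raz and Tal [RT19] and Bansal and Sinha [BS21]. The final reductions use damped history states [HHL09] and an XOR lemma, as in [BHK26].

**Organization.** Section 2 proves the lower bound for the decision problem. Section 3 derives Theorems 1 and 2. Appendix A proves the erasure lemma.

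## 2 A decision problem that needs $\Omega(s)$ queries

The goal of this section is the following theorem about the function $f$ defined below.

**Theorem 3.** *Computing $f$ with error probability at most $1/4$ requires $\Omega(s)$ quantum queries.*

**Notation.** Let $s$ be a large power of 4, and put $n=s^{16}$ and $N=s^8$. Let $F_s$ be the normalized $s\times s$ Hadamard matrix and $F=F_s^{\otimes16}$. Thus $F$ is symmetric and orthogonal, with entries $\pm1/\sqrt n$. Logarithms are in base 2.

For a matrix $A\in\{0,\pm1\}^{n\times n}$ with exactly $s$ non-zero entries per row, put $S=A/\sqrt s$ and $M=FSF$. Call $A$ *good* if $\|S\|\le5$ and every column has at most $2s$ non-zero entries. For $z,z'\in\{\pm1\}^n$ define
$$
\Phi=\frac1n\,z'^{\,T}Mz .
$$

**Definition 4.** An input of $f$ consists of:

- a good matrix $A$ with row lists $L$;
- vectors $z,z'$ such that $\bigl|32|\Phi|-1\bigr|\le s^{-3}$;
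- a table $\zeta$ of $s^2$ rational numbers with average $1/(32|\Phi|)$, all equal to 1 with at most one exception.

A query returns one index $L_{y,k}$, one entire column of $A$, or one entry of $z$, $z'$ or $\zeta$. The value of $f$ is the sign of $\Phi$.

The entries of $\zeta$ lie in $[1/2,3/2]$. The table makes the identity $f=32\,\Phi\cdot\operatorname{avg}(\zeta)$ exact, which we will need in Section 3.

### 2.1 The hard distribution

Choose each row list independently as a uniformly random sequence of $s$ distinct columns, and give the entries independent random signs.

This matrix is good with probability $1-e^{-\Omega(s)}$. For the column degrees, use a Chernoff bound. For the norm, we use [BvH16, Corollary 3.12]: if a symmetric $n'\times n'$ matrix has independent, symmetrically distributed entries bounded by 1, and the variances in each row sum to at most $\sigma^2$, then its norm exceeds $3\sigma+r$ with probability at most $n'e^{-\Omega(r^2)}$. We apply it to $\left(\begin{smallmatrix}0&A^T\\A&0\end{smallmatrix}\right)$ with the positions of the entries fixed and $\sigma^2=2s$.

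Put $\theta_0=e/32<1/10$. For $|\theta|\le\theta_0$, define the distribution $\mu_\theta$ as follows.

1. Draw $(A,L)$ as above, conditioned on being good.
2. Draw a centered Gaussian vector $(u,v)\in\mathbb R^{2n}$ with covariance $\Sigma_\theta=\left(\begin{smallmatrix}I&\theta S^T\\\theta S&I\end{smallmatrix}\right)$. Note that $\frac12I\preceq\Sigma_\theta\preceq\frac32I$.
3. Put $g=Fu$ and $g'=Fv$. Draw independent signs $z_a,z'_b$ with means $\sin g_a$ and $\sin g'_b$.

**Lemma 5.** *Under $\mu_\theta$ we have $\mathbb E|\Phi-\theta/e|=O(n^{-1/2})$.*

*Proof.* Standard Gaussians $X,Y$ with covariance $\rho$ satisfy $\mathbb E[\sin X\sin Y]=e^{-1}\sinh\rho$. Hence
$$
\mathbb E[\Phi\mid A]=\frac1{en}\sum_{a,b}M_{ba}\sinh(\theta M_{ba}).
$$
We have $\sum M_{ba}^2=n$, and $|\sinh\rho-\rho|\le|\rho|^3$ for $|\rho|\le1$. So this differs from $\theta/e$ by at most $\frac1n\sum M_{ba}^4$. Before conditioning, $M_{ba}$ is a sum of $ns$ independent signs divided by $n\sqrt s$, so $\mathbb EM_{ba}^4\le3/n^2$. The expected difference is therefore $O(1/n)$.

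Now fix a good $A$. The gradient of $\Phi$ has squared norm at most $50/n$ throughout $[-1,1]^{2n}$. The Efron–Stein inequality gives $\operatorname{Var}(\Phi\mid u,v)=O(1/n)$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\mathbb E[\Phi\mid u,v])=O(1/n)$. ∎

### 2.2 Differentiating the acceptance probability

Fix an algorithm that makes $1\le T\le s$ queries to $(A,L,z,z')$. Let $p$ be its acceptance probability, averaged over step 3 above. We will bound the derivative of $\mathbb E_{\mu_\theta}p$ with respect to $\theta$.

Run the algorithm, flip the phase if it rejects, and run it backwards. This writes $2p-1$ as an amplitude.

We also purify the signs. Give each sign its own qubit, in a state in which the Pauli operator $Z$ has the required mean, and let a phase query apply $Z$ to that qubit. Now rotate each of these qubits so that its initial state is $|0\rangle$. A query to $z_a$ then applies
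$$
\sin(g_a)Z+\cos(g_a)X
$$
to qubit $a$, and similarly for $z'_b$. We obtain
$$
2p-1=\langle0|U_q\cdots U_1|0\rangle,\qquad q=O(T),
$$
where each $U_\tau$ is a fixed unitary, a row query, a column query or a sign query. All queries are self-inverse.

Only the sign queries depend on $(u,v)$. They are block diagonal in the query address. Since $F$ has entries $\pm1/\sqrt n$, their first partial derivatives in $u,v$ have norm at most $1/\sqrt n$, and their second partial derivatives have norm at most $1/n$. Also $\partial_{u_x}\partial_{v_y}U_\tau=0$, because $z$ and $z'$ have different addresses.

Define the forward and backward states
$$
\psi_\tau=U_\tau\cdots U_1|0\rangle,\qquad \phi_\tau=U_{\tau+1}^\dagger\cdots U_q^\dagger|0\rangle,
$$
and their rescaled derivatives $\alpha^x_\tau=\sqrt n\,\partial_{u_x}\psi_\tau$ and $\beta^y_\tau=\sqrt n\,\partial_{v_y}\phi_\tau$. These satisfy
$$
\alpha^x_\tau=U_\tau\alpha^x_{\tau-1}+\xi^x_\tau,\qquad
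\beta^y_{\tau-1}=U_\tau^\dagger\beta^y_\tau+\eta^y_\tau,\qquad \alpha_0^x=\beta^y_q=0, \tag{1}
$$
with *source terms*
$$
\xi^x_\tau=\sqrt n\,(\partial_{u_x}U_\tau)\psi_{\tau-1},\qquad
\eta^y_\tau=\sqrt n\,(\partial_{v_y}U_\tau^\dagger)\phi_\tau .
$$
The source terms have norm at most 1 and vanish except at sign queries. In particular, $\|\alpha^x_\tau\|,\|\beta^y_\tau\|\le q$.

The Gaussian interpolation formula gives
$$
\frac{d}{d\theta}\mathbb E_{\mu_\theta}[2p-1]=\sum_{y,x}\mathbb E\bigl[S_{yx}\,\partial_{u_x}\partial_{v_y}\langle0|U_q\cdots U_1|0\rangle\bigr]. \tag{2}
$$
Expand by the product rule. The terms in which $\partial_{u_x}$ hits an earlier step than $\partial_{v_y}$ add up to
$$
\Lambda=\sqrt s\;\mathbb E\Bigl[A_{yx}\sum_\tau\langle\beta^y_\tau|\xi^x_\tau\rangle\Bigr]. \tag{3}
$$
Here, and in the rest of this section, $y\in[n]$ and $k\in[s]$ are uniformly random and $x=L_{y,k}$.

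The remaining terms are the complex conjugate of the same expression for the inverse circuit. That circuit has the same form, so it suffices to bound $\Lambda$.

### 2.3 The amplitude on a single row

Let $P_y$ project onto the row-query addresses $(y,1),\dots,(y,s)$. The next lemma improves the trivial bound $q$ on the norms of $\alpha$ and $\beta$, once we project onto row $y$.

**Lemma 6.** *For every $\tau$, we have $\mathbb E\|P_y\alpha^x_\tau\|^2\le3/s$ and $\mathbb E\|P_y\beta^y_\tau\|^2\le3$.*

*Proof.* Let $h$ be a vector-valued function of $(u,v)$ that is bounded along with its derivatives, and let $\mathcal I$ be a set of coordinates. We claim that
$$
\sum_{i\in\mathcal I}\mathbb E\|\partial_ih\|^2\le2\,\mathbb E\|h\|^2+\frac12\sum_{i,j\in\mathcal I}\mathbb E\|\partial_i\partial_jh\|^2. \tag{4}
$$
Since $\Sigma_\theta\succeq I/2$, we can write $(u,v)=\gamma/\sqrt2+\gamma'$ with $\gamma$ standard Gaussian and independent of $\gamma'$. Condition on $\gamma'$ and on the coordinates of $\gamma$ outside $\mathcal I$. Expand $h$ in Hermite polynomials of the remaining coordinates. A component of degree $j$ contributes to the squared norms of the function, its gradient and its Hessian with weights $1$, $j$ and $j(j-1)$. So (4) follows from $j\le1+j(j-1)$, after accounting for the factor $1/\sqrt2$.

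Fix $(A,L)$. For each $y$, apply (4) to $h=P_y\psi_\tau$, with $\mathcal I$ the $s$ coordinates $u_x$ for $x$ in the list of $y$. The second derivatives of $\psi_\tau$ have norm at most $q^2/n$, and $\sum_y\|P_y\psi_\tau\|^2\le1$. Summing over $y$ gives
$$
\sum_y\sum_{x\in L_y}\mathbb E\|P_y\partial_{u_x}\psi_\tau\|^2\le2+\frac{s^2q^4}{2n}\le3 .
$$
This is the first claim. For the second, use $h=P_y\phi_\tau$ and the single coordinate $v_y$. ∎

### 2.4 Erasing an index

The following lemma concerns a single list $L\in\mathcal N^s$, where $\mathcal N$ is a finite set. Let $P_1,\dots,P_s$ be mutually orthogonal projectors with sum $P$. Consider unitaries $U_1(L),\dots,U_q(L)$, each of one of two kinds:

- A *free step* does not depend on $L$.
- A *list step* commutes with every $P_k$. Its restriction to the range of $P_k$ depends only on $L_k$, and its restriction to the range of $I-P$ does not depend on $L$.

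**Lemma 7.** *Let $\xi^x_\tau$ (for $x\in\mathcal N$) and $\eta_\tau$ be vectors that do not depend on $L$ and that vanish at list steps. Define $\alpha^x_\tau(L)$ and $\beta_\tau(L)$ by the recurrences (1), and let $\bar\xi_\tau$ be the average of $\xi^x_\tau$ over $x\in\mathcal N$. Then, for uniformly random $L\in\mathcal N^s$ and $k\in[s]$,*
$$
\Bigl|\sum_\tau\mathbb E\,\langle\beta_\tau(L)|\xi^{L_k}_\tau-\bar\xi_\tau\rangle\Bigr|
\le\frac6s\sum_{\text{list steps }\tau}a_\tau b_\tau,
$$
*where $a_\tau^2=\mathbb E\|P\alpha^{L_k}_{\tau-1}(L)\|^2$ and $b_\tau^2=\mathbb E\|P\beta_\tau(L)\|^2$.*

The proof is in Appendix A. As an illustration, take one source $\xi^x=|x\rangle$ at the start and one source $\eta=|0\rangle$ at the end, with $\mathcal N$ large. A circuit that maps $s^{-1/2}\sum_k|L_k\rangle$ to $|0\rangle$ makes the left side about $1/\sqrt s$. Since $b_\tau\le1$, the lemma gives $\sum_\tau a_\tau=\Omega(\sqrt s)$.

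### 2.5 Isolating one row

We cannot yet apply Lemma 7 to row $y$. The source terms, the column oracle and the distribution of $v_y$ all depend on that row. We now remove these dependencies at negligible cost.

**Lemma 8.** $|\Lambda|=O(q/s+s^{-1/2})$.

*Proof.* Extend the support of row $y$ to a set $\mathcal N$ of size $N$ by adding uniformly random columns. Define signs $\sigma_{x'}$ for $x'\in\mathcal N$: put $\sigma_{x'}=A_{yx'}$ on the original support, and use fresh random signs elsewhere. Below, "rms" means the root mean square over all random choices.

**Modifying the sources.** Let $\psi^\circ_\tau$ and $\phi^\circ_\tau$ be the forward and backward states when row $y$ is deleted from both the row oracle and the column oracle, and $v_y$ is set to 0. Call the corresponding steps $U_i^\circ$. By the hybrid argument [BBBV97],
$$
\|\psi_\tau-\psi^\circ_\tau\|\le\sum_i\|(U_i-U_i^\circ)\psi_{i-1}\| .
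$$
The states $\psi_i$ do not depend on the choice of $y$. So a row query contributes at most $2/\sqrt n$ in rms. A column query contributes at most $2\sqrt{2s/n}$, because each column meets at most $2s$ rows. A sign query contributes at most $|v_y|/\sqrt n$, which has rms $1/\sqrt n$. The same bounds hold for the backward states.

Define $\tilde\xi^{x'}_\tau$ and $\tilde\eta_\tau$ by the formulas for the source terms, but using $\psi^\circ$, $\phi^\circ$ and $v_y=0$. They have norm at most 1, and
$$
\|\xi^x_\tau-\tilde\xi^x_\tau\|,\ \|\eta^y_\tau-\tilde\eta_\tau\|=O(q\sqrt{s/n})\quad\text{in rms}. \tag{5}
$$

**Modifying the column oracle.** Define $\tilde U_\tau$ from $U_\tau$ by two changes. We set $v_y=0$, and we let *every* column $x'\in\mathcal N$ report the entry $\sigma_{x'}$ in row $y$. The row oracle is unchanged. The two oracles no longer describe the same matrix, but the circuit is still well defined.

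Let $\tilde\alpha,\tilde\beta$ solve (1) with $\tilde U,\tilde\xi,\tilde\eta$. Then
$$
\|\alpha^x_\tau-\tilde\alpha^x_\tau\|\le\sum_i\|(U_i-\tilde U_i)\alpha^x_{i-1}\|+\sum_i\|\xi^x_i-\tilde\xi^x_i\| .
$$
Condition on the original input and on $y,k$. This fixes $\alpha^x_{i-1}$, and each column outside the support of row $y$ is added to $\mathcal N$ with probability at most $N/n$. So a column query contributes at most $2q\sqrt{N/n}$ in rms. A sign query contributes at most $q/\sqrt n$. The same argument applies to $\beta$, and hence
$$
\|\alpha^x_\tau-\tilde\alpha^x_\tau\|,\ \|\beta^y_\tau-\tilde\beta_\tau\|=O(q^2\sqrt{N/n})=O(s^{-2})\quad\text{in rms}. \tag{6}
$$
By (5) and (6), passing to the modified vectors changes (3) by $O(s^{-1/2})$. It preserves the bounds of Lemma 6 up to constant factors.

**Modifying the distribution.** Let $\omega$ consist of $y$, $\mathcal N$, $\sigma$, the other rows with their lists, $u$, and the coordinates of $v$ other than $v_y$. The modified vectors are functions of $\omega$, $k$ and the list $L_y$.

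The covariance of the Gaussian coordinates in $\omega$ does not involve row $y$. Dropping the conditioning on goodness costs $e^{-\Omega(s)}$ in total variation distance. (If the other rows are not good, define the Gaussians to be independent.) Allowing repetitions in $L_y$ costs at most $s^2/N$.

So, at total variation cost $O(s^{-6})$, we may assume two things:

- the signs $\sigma$ are uniform and independent of the rest of $\omega$;
- given $\omega$, the list $L_y$ is uniform in $\mathcal N^s$.

The random variables in (3) and Lemma 6 are bounded by $q^2$, so their expectations change by $O(s^{-4})$.

**Applying the erasure lemma.** Fix $\omega$. Row queries are now list steps, with $P=P_y$, and all other steps are free. Apply Lemma 7 with the sources $\sigma_{x'}\tilde\xi^{x'}_\tau$ and $\tilde\eta_\tau$. Then average over $\omega$. By Cauchy–Schwarz and Lemma 6, $\mathbb E[a_\tau b_\tau]=O(s^{-1/2})$.

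The vectors $\tilde\xi^{x'}_\tau$ do not depend on $\sigma$, so the average $\bar\xi_\tau=\frac1N\sum_{x'}\sigma_{x'}\tilde\xi^{x'}_\tau$ has rms norm at most $1/\sqrt N$. Altogether,
$$
|\Lambda|\le\sqrt s\left(\frac{6q}{s}\,O(s^{-1/2})+\frac{q^2}{\sqrt N}\right)+O(s^{-1/2})=O(q/s+s^{-1/2}). \qquad∎
$$

### 2.6 Total query complexity

*Proof of Theorem 3.* Suppose an algorithm computes $f$ with $T\le s$ queries. By Lemma 5, a sample from $\mu_{\pm\theta_0}$ satisfies $|32\Phi\mp1|\le s^{-3}$ with probability $1-o(1)$. We complete such a sample to an input of $f$ by placing the exceptional entry of $\zeta$ at a uniformly random position.

There are $s^2$ positions. By the hybrid argument, replacing $\zeta$ by the all-one table changes the average acceptance probability by $O(T/s)$. We obtain an algorithm that queries only $(A,L,z,z')$ and distinguishes $\mu_{\theta_0}$ from $\mu_{-\theta_0}$ with advantage at least $1/2-O(T/s)-o(1)$.

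Integrating (2) over $\theta$ and using Lemma 8, this advantage is at most $O(T/s+s^{-1/2})$. Hence $T=\Omega(s)$. ∎

## 3 Lower bounds for linear systems and Hamiltonian simulation

We encode the product of many instances of $f$ into one sparse matrix. We use the XOR lemma of Lee and Roland [LR13, Lemma 1.2]. It says that for a partial Boolean function over a finite alphabet and $0\le\delta\le1$, computing the parity of $R$ instances with error $(1-\delta^{R/2})/2$ takes at least $R\delta/8000$ times the error-$1/4$ query complexity of one instance. Combining it with Theorem 3 gives the following.

**Corollary 9.** *Let $\pi\in\{\pm1\}$ be the product of the values of $R$ instances of $f$. If the output $o\in\{\pm1\}$ of an algorithm satisfies $\mathbb E[o\,\pi]\ge\mu$ on every input, then the algorithm makes $\Omega(sR\mu^{2/R})$ queries.*

Our matrices will be $3s$-sparse, so in the end we take $s$ to be the largest power of 4 that fits the allowed sparsity. The entries are real numbers. Rounding them to $O(\log(s\kappa/\varepsilon))$ or $O(\log(st))$ bits does not affect the arguments.

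### 3.1 A chain of instances

Let $\Delta=|0\rangle\langle0|$ on $\mathbb R^n$, and extend $\zeta$ to length $n$ by repetition. For one instance of $f$, define
$$
W=\Delta\,F\operatorname{diag}(\zeta)F\,(32\Delta)\,F\operatorname{diag}(z')\,FSF\operatorname{diag}(z)F .
$$
Then $W=\Delta W$, and $W|0\rangle=32\,\Phi\operatorname{avg}(\zeta)|0\rangle=f|0\rangle$.

Write each $F$ as a product of 16 factors, each applying $F_s$ to one tensor component. This expresses $W$ as a product of $D=102$ *layers*. Every layer is either diagonal, or $2s$-sparse with non-zero entries $\pm1/\sqrt s$. Every product of consecutive layers of $W$ has norm at most $240$.

For integers $m,R\ge1$, let $W_1,\dots,W_J$ consist of $m$ copies of $\Delta$, then the layers of $R$ instances, then $m$ more copies of $\Delta$. Thus $J=2m+DR$.

Every complete instance maps into the span of $|0\rangle$ and acts there as $\pm1$. So every product of consecutive layers has norm at most $K=240^3$, however long the chain is.

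Put $h_0=|0\rangle$ and $h_i=W_ih_{i-1}$. Then $h_i=|0\rangle$ for $i\le m$, and $h_i=\pi|0\rangle$ for $i>J-m$. We will read off $\pi$ using the states
$$
|\mathrm{in}\rangle=\frac1{\sqrt m}\sum_{i=1}^m|i\rangle|0\rangle,\qquad
|\mathrm{out}\rangle=\frac1{\sqrt m}\sum_{i=J-m+1}^J|i\rangle|0\rangle .
$$
For $0<\gamma\le1$, define a matrix on $\mathbb R^{J+1}\otimes\mathbb R^n$ by
$$
B_\gamma=I-\gamma\sum_{i=1}^J|i\rangle\langle i-1|\otimes W_i .
$$
Expanding the inverse as a finite geometric series gives
$$
\|B_\gamma\|\le1+K,\qquad \|B_\gamma^{-1}\|\le K\sum_{j=0}^J\gamma^j,\qquad
B_\gamma^{-1}|0\rangle|0\rangle=\sum_{i=0}^J\gamma^i|i\rangle h_i. \tag{7}
$$

**Queries to the chain.** Every column of $B_\gamma$ is determined by one query to one instance, and hence so is every entry. The positions of the non-zero entries are known in advance, except in the layers $S$. In a row of such a layer, we list the known entries first and then follow the order of $L$. So each list-model query can be simulated with $O(1)$ queries to the instances.

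### 3.2 Linear systems

*Proof of Theorem 2.* Take $\gamma=1-1/(2m)$, so that $\gamma\ge2^{-1/m}$. By (7), the matrix $B=B_\gamma/(1+K)$ has norm at most 1 and $\|B^{-1}\|=O(m)$. We can therefore choose $m=\Theta(\kappa)$.

The vector $w=\sum_i\gamma^i|i\rangle h_i$ satisfies
$$
\|w\|^2\le2mK^2,\qquad \langle\mathrm{in}|w\rangle\ge\tfrac12\sqrt m,\qquad
\pi\,\langle\mathrm{out}|w\rangle\ge\sqrt m\,2^{-2-DR/m}.
$$
The observable $|\mathrm{in}\rangle\langle\mathrm{out}|+|\mathrm{out}\rangle\langle\mathrm{in}|$ has norm 1. Its expectation in $w/\|w\|$ has sign $\pi$ and magnitude at least $2^{-DR/m}/(8K^2)$.

Choose $R=\lfloor m\log(1/\varepsilon)/(2D)\rfloor$. If $\varepsilon_0$ is small enough, this magnitude is at least $\sqrt\varepsilon/(8K^2)\ge3\varepsilon$, and $R\ge m\log(1/\varepsilon)/(4D)$.

Measure the observable on the output of the solver, and replace the outcome 0 by a random sign. The result $o$ satisfies $\mathbb E[o\,\pi]\ge\varepsilon$. Since $\varepsilon^{2/R}\ge2^{-8D}$, Corollary 9 gives $\Omega(sR)=\Omega(s\kappa\log(1/\varepsilon))$ queries. ∎

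### 3.3 Hamiltonian simulation

*Proof of Theorem 1.* We first ignore the bound on $\|H\|_{\max}$. Take $\gamma=1$ and $R=m$, so $J=O(m)$. Let $C$ be $B_1$ with its block row $i=0$ removed.

By (7), $C$ has a right inverse of norm $O(m)$. So its non-zero singular values are $\Omega(1/m)$. Since $W_1=\Delta$, the kernel of $C$ is spanned by $h=\sum_i|i\rangle h_i$ and the vectors $|0\rangle\otimes w$ with $w\perp|0\rangle$. The latter are orthogonal to $h$, $|\mathrm{in}\rangle$ and $|\mathrm{out}\rangle$. Hence the projector $\Pi$ onto the kernel satisfies
$$
\pi\,\langle\mathrm{out}|\Pi|\mathrm{in}\rangle=\frac m{\|h\|^2}\ge c_1
$$
for an absolute constant $c_1>0$.

Let $H_0$ be $\left(\begin{smallmatrix}0&C^T\\C&0\end{smallmatrix}\right)$ divided by a large constant, extended by one basis vector $|\bot\rangle$ with $H_0|\bot\rangle=0$. Draw $\lambda$ uniformly from $(0,1]$ and put $H=\lambda H_0$. For every eigenvalue $E\ne0$ of $H_0$,
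$$
|\mathbb E_\lambda e^{-i\lambda Et}|\le\frac2{|E|t}=O(m/t).
$$
So if $m=\Theta(t)$ is a sufficiently small multiple of $t$, then
$$
\pi\cdot\mathbb E_\lambda\operatorname{Re}\langle\mathrm{out}|e^{-iHt}|\mathrm{in}\rangle\ge c_1/2 .
$$
Run the simulator on $|\psi\rangle=(|\mathrm{in}\rangle+|\bot\rangle)/\sqrt2$, and measure $|\mathrm{out}\rangle\langle\bot|+|\bot\rangle\langle\mathrm{out}|$. For $\varepsilon_0\le c_1/8$, this gives a sign $o$ with $\mathbb E[o\,\pi]\ge c_1/4$. Corollary 9 gives $\Omega(sm)=\Omega(st)$ queries.

It remains to make all entries small. Add a register of dimension $s$. Put $V_i=F_s$ if $W_i$ is diagonal, and $V_i=I$ otherwise. Replace $B_1$ by
$$
\hat B=I\otimes I\otimes F_s-\sum_{i=1}^J|i\rangle\langle i-1|\otimes W_i\otimes V_i .
$$
This matrix is $3s$-sparse, its entries are $O(1/\sqrt s)$, and queries to it are simulated as before.

Put $Q_0=I$, $Q_i=F_sV_iQ_{i-1}$ and $Q=\sum_i|i\rangle\langle i|\otimes I\otimes Q_i$. Then
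$$
\hat B=(I\otimes I\otimes F_s)\,Q\,(B_1\otimes I)\,Q^T .
$$
The outer factors are orthogonal, block diagonal in $i$, and independent of the input. So the argument above applies after a fixed change of basis. ∎

### 3.4 Matching upper bounds

Given $y$ and an index $x$, at most one position in the list of $y$ holds $x$. Exact amplitude amplification [BHMT02] finds that position, or reports that there is none, with certainty and with $O(\sqrt s)$ queries. This implements $O_I$ and its inverse, as in [BC12]. The algorithms of [LW26], [LC17] and [BHK26] then give the three upper bounds in the table.

The lower bound $\Omega(s^{3/2}t)$ in the second row follows from Theorem 1 by multiplying the Hamiltonian by $\sqrt s$ and dividing the time by $\sqrt s$.

## 4 Conclusion

For Hamiltonian simulation and linear systems, the in-place oracle is worth a factor $\sqrt s$, the largest possible amount. With unsorted lists, it is optimal to run a fresh Grover search for each in-place query. Several questions remain open.

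- **SDP-solving.** Our bounds concern the matrix subroutines on which quantum SDP-solvers are built. They do not give a separation for SDP-solving or Gibbs sampling, where the complexity contains an additional factor $\sqrt n$.
- **Smaller matrices.** Our instances have dimension polynomial in $s$, with an exponent that we did not optimize. Dense matrices need no lists at all. At what dimension does the full factor $\sqrt s$ appear?
- **Precision.** For simulation we treated only constant error. The joint dependence on $s$, $t$ and $\varepsilon$ in the list model is still to be determined.

## References

- [Aar10] S. Aaronson. BQP and the polynomial hierarchy. STOC 2010.
- [AA15] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.
- [AMRR11] A. Ambainis, L. Magnin, M. Roetteler, J. Roland. Symmetry-assisted adversaries for quantum state generation. CCC 2011.
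- [AGGW20] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Quantum SDP-Solvers: Better upper and lower bounds. *Quantum* 4, 2020. arXiv:1705.01843.
- [BvH16] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
- [BS21] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
- [BACS07] D. Berry, G. Ahokas, R. Cleve, B. Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. *Commun. Math. Phys.* 270, 2007.
- [BC12] D. Berry, A. Childs. Black-box Hamiltonian simulation and unitary implementation. *Quantum Inf. Comput.* 12, 2012.
- [BCK15] D. Berry, A. Childs, R. Kothari. Hamiltonian simulation with nearly optimal dependence on all parameters. FOCS 2015.
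- [BRSL26] D. Berry, A. Rawat, S. Simon, G. H. Low. Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers. arXiv:2610.02939.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
- [BHK26] C. Bravo-Prieto, A. Harrow, R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660.
- [HHL09] A. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103, 2009.
- [LR13] T. Lee, J. Roland. A strong direct product theorem for quantum query complexity. *Comput. Complexity* 22, 2013. arXiv:1104.4468.
- [LW26] Z. Li, C. Wang. Sparse Hamiltonian simulation with optimal dependence on the maximum column Euclidean norm. arXiv:2610.02030.
- [LR20] N. Lindzey, A. Rosmanis. A tight lower bound for non-coherent index erasure. ITCS 2020.
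- [Low19] G. H. Low. Hamiltonian simulation with nearly optimal dependence on spectral norm. STOC 2019.
- [LC17] G. H. Low, I. Chuang. Optimal Hamiltonian simulation by quantum signal processing. *Phys. Rev. Lett.* 118, 2017.
- [Pat26] D. Patel. Optimal joint lower bound for sparse quantum linear system solvers. arXiv:2609.22445.
- [RT19] R. Raz, A. Tal. Oracle separation of BQP and PH. STOC 2019.
- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.

## A Proof of the erasure lemma

We construct a potential that is zero at both ends of the computation. Its changes at the free steps add up to a multiple of the quantity in Lemma 7, and its change at each list step is small.

### A.1 The potential

Let $\mathcal F$ be the space of vector-valued functions of $L\in\mathcal N^s$. Let $\mathcal F^+$ be the space of vector-valued functions of $(x,L)\in\mathcal N\times\mathcal N^s$. Both carry the $L^2$ norm of the uniform probability measure. A step $U_\tau$ acts on both spaces by multiplication with $U_\tau(L)$.

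Write $L^{k\to x}$ for $L$ with its $k$th entry replaced by $x$. Define operators from $\mathcal F$ to $\mathcal F^+$ by
$$
(d_kh)(x,L)=h(L^{k\to x})-\mathbb E_{x'}h(L^{k\to x'}),\qquad
d=\frac1{\sqrt s}\sum_{k=1}^sd_k,\qquad G=d\,(I+d^\dagger d)^{-1}.
$$
Each $d_k$ is an orthogonal projection followed by an isometry, so $\|d_k\|\le1$. The norm of $d$ can be large, which is why we use $G$: it satisfies $\|G\|\le1/2$. The operator $G$ commutes with every operator that does not depend on $L$, and it maps constant functions to zero.

**Claim 10.** *For a list step $U$, the commutator $U^\dagger G-GU^\dagger$ vanishes on the range of $I-P$, commutes with $P$, and has norm at most $2/\sqrt s$.*

*Proof.* The first two statements follow from the definition of a list step.

On the range of $P_k$, the unitary $U$ depends only on $L_k$, so it commutes with $d_{k'}$ for all $k'\ne k$. Since the ranges of the $P_k$ are orthogonal and invariant, the commutators of $d$ with $U$ and with $U^\dagger$ have norm at most $2/\sqrt s$.

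Let $\mathcal D=\left(\begin{smallmatrix}0&d^\dagger\\d&0\end{smallmatrix}\right)$ act on $\mathcal F\oplus\mathcal F^+$. Then $\|[\mathcal D,U^\dagger]\|\le2/\sqrt s$. The operator $G$ is an off-diagonal block of
$$
\mathcal D(I+\mathcal D^2)^{-1}=\tfrac12\bigl((\mathcal D+i)^{-1}+(\mathcal D-i)^{-1}\bigr).
$$
Each of the two resolvents $\mathcal R$ has norm at most 1 and satisfies $[\mathcal R,U^\dagger]=-\mathcal R[\mathcal D,U^\dagger]\mathcal R$. The norm bound follows. ∎

Now define
$$
\bar\alpha_\tau(x,L)=\frac1s\sum_{k=1}^s\alpha^x_\tau(L^{k\to x}),\qquad
\Psi_\tau=\langle G\beta_\tau,\bar\alpha_\tau\rangle .
$$
Since $\alpha_0^x=0$ and $\beta_q=0$, we have $\Psi_0=\Psi_q=0$.

### A.2 Free steps

Regard $\xi_\tau$ as the function $(x,L)\mapsto\xi^x_\tau$ in $\mathcal F^+$. At a free step, $\bar\alpha_\tau=U_\tau\bar\alpha_{\tau-1}+\xi_\tau$. The unitary $U_\tau$ commutes with $G$, and $G\eta_\tau=0$. Hence
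$$
\Psi_\tau-\Psi_{\tau-1}=\langle G\beta_\tau,\xi_\tau\rangle .
$$
Directly from the definition of $d$,
$$
(d^\dagger\xi_\tau)(L)=\frac1{\sqrt s}\sum_k(\xi_\tau^{L_k}-\bar\xi_\tau),\qquad
(dd^\dagger\xi_\tau)(x,L)=\xi^x_\tau-\bar\xi_\tau .
$$
It follows that $d^\dagger d$ fixes $d^\dagger\xi_\tau$, so $G^\dagger\xi_\tau=\frac12d^\dagger\xi_\tau$. Therefore
$$
\Psi_\tau-\Psi_{\tau-1}=\frac{\sqrt s}2\,\mathbb E_{L,k}\langle\beta_\tau(L)|\xi_\tau^{L_k}-\bar\xi_\tau\rangle. \tag{8}
$$

### A.3 List steps

At a list step $U=U_\tau$, we have $\beta_{\tau-1}=U^\dagger\beta_\tau$ and $\bar\alpha_\tau=U\bar\alpha_{\tau-1}+r$, where
$$
r(x,L)=\frac1s\sum_k\bigl(U(L^{k\to x})-U(L)\bigr)P_k\,\alpha^x_{\tau-1}(L^{k\to x}).
$$
The $k$th summand lies in the range of $P_k$, so the summands are orthogonal and $r=Pr$. For each $k$, the pair $(x,L^{k\to x})$ has the same distribution as $(L_k,L)$. Hence
$$
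\|r\|^2\le\frac4{s^2}\sum_k\mathbb E_L\|P\alpha^{L_k}_{\tau-1}(L)\|^2=\frac{4a_\tau^2}s .
$$
The same observation, together with convexity, gives $\|P\bar\alpha_{\tau-1}\|\le a_\tau$. Now
$$
\Psi_\tau-\Psi_{\tau-1}=\langle G\beta_\tau,r\rangle+\bigl\langle(U^\dagger G-GU^\dagger)\beta_\tau,\bar\alpha_{\tau-1}\bigr\rangle .
$$
In both inner products we may insert $P$ on both sides. Using $\|G\|\le1/2$ and Claim 10,
$$
|\Psi_\tau-\Psi_{\tau-1}|\le\frac{a_\tau b_\tau}{\sqrt s}+\frac{2a_\tau b_\tau}{\sqrt s}=\frac{3a_\tau b_\tau}{\sqrt s}. \tag{9}
$$

The increments of $\Psi$ sum to zero. So the sum of (8) over the free steps is at most the sum of (9) over the list steps in absolute value. Multiplying by $2/\sqrt s$ proves Lemma 7. ∎
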